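\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\runs}{runs}

\begin{document}

\begin{center}
\textbf{\Large Exact rates of convergence for finite mixtures\\[2mm] of skew-normal distributions}

\vspace{3mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The rate at which the parameters of a skew-normal mixture can be estimated depends on their true values, even when the number of components is known. Ho and Nguyen discovered this dependence and bounded the rate through systems of polynomial equations. We determine the rate of the exact-fitted model at every identifiable mixing measure. It is $n^{-1/(2r)}$, where the integer $r$ is obtained by counting sign changes in partial sums of explicit numbers attached to the components. For $k_0\ge3$ components the largest value of $r$ is $2k_0-1$. When $k>k_0$ components are fitted and $M=k-k_0+1$, we show that $r$ takes the Gaussian value $2M$ exactly when the mixing measure is conformant. In the simplest non-conformant case $r=2M+1$. The fitted weights need not be bounded below. Rates that hold uniformly over a neighborhood can be much slower. Near a generic class of $\ell$ well separated ``cousin'' components, the exact-fitted minimax rate is $n^{-1/(4\ell-2)}$. Over all mixtures of $k$ skew-normal distributions, no estimator is faster than $n^{-1/(10k-8)}$. The proofs replace the polynomial systems by a moment problem on the line.
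\end{abstract}

\section{Introduction}

Finite mixtures of skew-normal distributions are a standard model for heterogeneous data with asymmetric subpopulations \cite{Azzalini,LM}. The mixture density can be estimated at a nearly parametric rate. It is much harder to say how well the parameters of the subpopulations can be estimated.

For strongly identifiable kernels this question was answered by Chen \cite{Chen}, Nguyen \cite{Nguyen} and Heinrich and Kahn \cite{HK}. Ho and Nguyen \cite{HN15} took up the common kernels that are not strongly identifiable. They reduced the over-fitted Gaussian problem to a system of polynomial equations, whose order was recently found by Zhang and Zhang \cite{ZZ}. Uniform rates for Gaussian mixtures are studied in \cite{Sep,Cov}.

The skew-normal kernel proved more difficult. A single component is already singular at zero skewness \cite{Chiogna,HL}, and Ho and Nguyen found further singularities caused by interactions between distinct components. They bounded the exact-fitted rate through a second polynomial system and observed that the bound need not be sharp. They treated over-fitting only at generic parameter values. Their sequel \cite{HN19} developed a theory of singularity levels around this example. It gives exact levels in several cases of low order, and bounds in terms of further polynomial systems elsewhere. Our aim is to find the rates themselves.

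\paragraph{Setting}
The skew-normal density with parameter $\eta=(\theta,v,m)$ is
\[
f(x|\eta)=\frac{2}{\sqrt v}\,\phi\Big(\frac{x-\theta}{\sqrt v}\Big)\,\Phi\Big(\frac{m(x-\theta)}{\sqrt v}\Big).
\]
Let $\Theta\subset\R\times(0,\infty)\times\R$ be compact, let $\Ocal_k$ be the set of probability measures on $\Theta$ with at most $k$ atoms, and put $p_G=\int f(\cdot|\eta)\,dG(\eta)$. The true mixing measure $G_0=\sum_{i=1}^{k_0}p_i\delta_{\eta_i}$ has $k_0$ distinct atoms in the interior of $\Theta$. The model is exact-fitted if $k=k_0$ and over-fitted if $k>k_0$. Throughout, $M=k-k_0+1$. We look for the smallest $r$ such that
\[
V(p_G,p_{G_0})\gtrsim W_1^r(G,G_0)\qquad\text{for $G\in\Ocal_k$ near $G_0$,}
\]
where $V$ is the total variation distance and $W_1$ the Wasserstein distance. This \emph{order} corresponds to the estimation rate $n^{-1/(2r)}$.

\paragraph{Exact-fitted mixtures}
Following \cite{HN15}, two atoms are cousins if they have the same $\theta$ and the same $v/(1+m^2)$. Theorem \ref{thm:exact} gives the order at every identifiable $G_0$, one class of cousins at a time. The answer is simplest for a class of non-Gaussian atoms in which the numbers $c_i=p_i/m_i$ have no vanishing subsum. List $c_1,\dots,c_\ell$ and $-\sum c_i$ in any order, and count the runs of equal sign among the proper partial sums. The order of the class is the largest possible count. Vanishing subsums and Gaussian members change this rule in an explicit way.

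\paragraph{Over-fitted mixtures}
A class is conformant if its members are all skewed in the same direction. Combining \cite[Theorem 4.7]{HN15} with \cite{ZZ} bounds the order by $2M$ at generic $G_0$, provided that the fitted weights stay away from zero. Theorem \ref{thm:over} shows, with no such proviso, that the order equals $2M$ if and only if every class is conformant. It also gives the exact order $2M+1$ when the non-conformant classes are pairs. Table \ref{tab} collects the results.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Setting & Structure & Exponent $r$ in $n^{-1/(2r)}$\\
\hline\hline
Exact-fitted & class $C$ of $\ell$ skew atoms & $s(C)\le 2\ell-1$\\
(maximum over classes) & Gaussian atom without cousins & $3$\\
 & Gaussian atom with skew cousins $C$ & $\max\{4,s^*(C)\}$\\
\hline
Over-fitted & all classes conformant & $2M$\\
 & largest non-conformant class is a pair & $2M+1$\\
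 & largest non-conformant class has size $\ell$ & in $[2M+1,\ \ell(\ell+M-2)+1]$\\
\hline
Uniform, exact-fitted & generic weights, largest class of size $\ell$ & $2\ell-1$\\
Uniform, over-fitted & at least one skew atom & at least $5M-4$\\
\hline
\end{tabular}
\caption{Summary of results. The integers $s$ and $s^*$ are defined in Section \ref{sec:exact}.}
\label{tab}
\end{table}

Two rows of the table are only bounds. We do not determine the over-fitted order for non-conformant classes with three or more members, and we do not know the uniform over-fitted rate.

\paragraph{Key proof ideas}
In suitable coordinates, a change in the skewness of one component equals an integral of Gaussian terms over an interval of variances. Cousins produce overlapping intervals, so a perturbation of a class is described by one piecewise analytic function $F$ on the line. The density changes little when many moments of $F$ are small. As in the theory of Chebyshev systems \cite{Karlin}, the number of vanishing moments is at most the number of sign changes. A topological argument, in the spirit of the Hobby--Rice theorem \cite{HR}, shows that every sign change can be made to cancel a moment. This is why the upper and lower bounds meet.

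\paragraph{Practical implications}
Knowing the number of components and seeing that they are well separated does not guarantee accurate estimates of skewness. The relevant diagnostic is whether several fitted components have nearly the same values of $\theta$ and $v/(1+m^2)$. In the minimax sense, $\ell$ such components are as hard to estimate as $\ell$ colliding components of a strongly identifiable mixture.

\paragraph{Paper organization}
Section \ref{sec:prelim} sets up the coordinates. Sections \ref{sec:exact} and \ref{sec:over} treat exact-fitted and over-fitted mixtures, and Section \ref{sec:minimax} gives the statistical rates. The theorems are proved in Section \ref{sec:proofs}, and the auxiliary lemmas in the Appendix.

\paragraph{Notation}
We write $h$ for the Hellinger distance, $W_r$ for the Wasserstein distance of order $r$, and $\phi_u$ for the $N(0,u)$ density. The distribution function of $f(\cdot|\eta)$ is $H(\cdot|\eta)$, and $D(G,G')=\sup_x|\int H(x|\eta)\,d(G-G')(\eta)|$. Thus $D\le V\le\sqrt2\,h$. The coefficient of $t^j$ in a power series $T$ is $[t^j]T$. We put $\chi_y=1_{(0,y)}$ for $y\ge0$ and $\chi_y=-1_{(y,0)}$ for $y<0$. Constants may depend on $G_0$, $k$ and $\Theta$.

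\section{Preliminaries}\label{sec:prelim}

Put $u=v/(1+m^2)$ and $\lambda=m\sqrt u$, so that $v=u+\lambda^2$. Then $f(\cdot|\eta)$ is the density of $\theta+\sqrt u\,Z+\lambda|Z'|$ for independent standard normal $Z,Z'$. Its moment generating function is \cite{Azzalini}
\[
L_\eta(t)=e^{\theta t+vt^2/2}\{1+E(\lambda t)\},\qquad E=2\Phi-1 .
\]
We write $L_G=\int L_\eta\,dG$ and use $(\theta,v,\lambda)$ as coordinates. This changes Wasserstein distances by bounded factors.

An atom is \emph{Gaussian} if $m=0$ and \emph{skew} otherwise. Two skew atoms $(\theta,v,\pm\lambda)$ form a \emph{mirror pair}. The average of their densities is the Gaussian density with parameters $(\theta,v)$. Hence a measure that contains a mirror pair is not identifiable, even in $\Ocal_{k_0}$.

\begin{definition}
A \textbf{class} is a maximal set of atoms of $G_0$ with the same $(\theta,u)$. It is \textbf{conformant} if its members all have $m_i>0$ or all have $m_i<0$.
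\end{definition}

A class contains at most one Gaussian atom. If there is no mirror pair, the numbers $m_i^2$ within a class are distinct.

\begin{definition}
The \textbf{order} $r(G_0,k)$ is the infimum of the $r\ge1$ such that $V(p_G,p_{G_0})\gtrsim W_1^r(G,G_0)$ for $G\in\Ocal_k$ near $G_0$. An exponent $r$ is \textbf{attained} if for all small $\eps>0$ there are $G_\eps\in\Ocal_k$, tending to $G_0$, with
\[
W_1(G_\eps,G_0)\gtrsim\eps,\qquad h(p_{G_\eps},p_{G_0})\lesssim\eps^r .
\]
\end{definition}

An attained exponent is a lower bound for the order.

Our analysis rests on the following exact identity. If $\eta=(\theta^*+a,\,v^*+b,\,\lambda)$, then
\begin{equation}\label{eq:key}
L_\eta(t)=e^{at+bt^2/2}\Big\{L_{\eta^*}(t)+\sqrt{\tfrac2\pi}\;t\,e^{\theta^*t+u^*t^2/2}\int_{\lambda^*}^{\lambda}e^{(\lambda^{*2}-s^2)t^2/2}\,ds\Big\}.
\end{equation}
To check it, write $E(\lambda t)-E(\lambda^*t)$ as the integral of its derivative in $\lambda$. Let $\eta_i$ be a skew atom, let $\lambda$ be close to $\lambda_i$, and call $y=\lambda_i^2-\lambda^2$ the \emph{displacement}. The substitution $w=\lambda_i^2-s^2$ gives
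\begin{equation}\label{eq:g}
2p_i\int_{\lambda_i}^{\lambda}e^{(\lambda_i^2-s^2)t^2/2}ds=-\int e^{wt^2/2}g_i(w)\chi_y(w)\,dw,
\qquad g_i(w)=\frac{p_i\sgn\lambda_i}{\sqrt{\lambda_i^2-w}} .
\end{equation}
Suppose that $G$ arises from $G'=G_0$ by giving displacements $y_i$ to the skew members of one class, and changing nothing else. Then
\begin{equation}\label{eq:F}
L_G(t)-L_{G'}(t)=-\frac{t}{\sqrt{2\pi}}\int e^{\theta t+(u+w)t^2/2}F(w)\,dw
\end{equation}
with $F=\sum_i g_i\chi_{y_i}$.

\section{Exact-fitted skew-normal mixtures}\label{sec:exact}

Assume that $G_0$ has no mirror pair. Let $C$ be the set of skew members of a class, and suppose that $\ell=|C|\ge1$. For nonempty $S\subset C$ define
\[
\Lambda_j(S)=\sum_{i\in S}\frac{p_i}{m_i^{2j+1}},\qquad z(S)=\min\{j\ge0:\Lambda_j(S)\ne0\}.
\]
By Vandermonde's determinant, $z(S)\le|S|-1$. Since $\lambda_i=m_i\sqrt u$, the binomial series shows that
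\begin{equation}\label{eq:gS}
\sum_{i\in S}g_i(w)=(c+o(1))\,\Lambda_{z(S)}(S)\,w^{z(S)}\quad\text{as }w\to0,\text{ for some }c>0 .
\end{equation}

\begin{definition}
An \textbf{arrangement} $\sigma$ is an ordering, from left to right, of the members of $C$ and one extra symbol, the marker. Each of the $\ell$ gaps between neighbors receives a set and a sign.
\begin{itemize}
\item For a gap to the right of the marker, $S$ consists of the members to the right of the gap, and the sign is $\sgn\Lambda_{z(S)}(S)$.
\item For a gap to the left of the marker, $S$ consists of the members to the left of the gap, and the sign is $(-1)^{z(S)+1}\sgn\Lambda_{z(S)}(S)$.
\end{itemize}
Let $z(\sigma)$ be the largest $z(S)$ among the gaps, and let $\runs(\sigma)$ be the number of maximal runs of equal signs. Let $\runs^*(\sigma)$ be the largest number of runs obtainable by inserting one more sign at the position of the marker. Put
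\[
s(C)=\max_\sigma\{\runs(\sigma)+z(\sigma)\},\qquad s^*(C)=\max_\sigma\{\runs^*(\sigma)+z(\sigma)\}.
\]
\end{definition}

\begin{theorem}{\bf (Exact-fitted setting)}\label{thm:exact}
Suppose that $G_0$ has no mirror pair. To a class with set of skew members $C$ assign the number
\[
\begin{cases}
s(C)&\text{if it has no Gaussian atom,}\\
3&\text{if it consists of one Gaussian atom,}\\
\max\{4,s^*(C)\}&\text{if it has a Gaussian atom and $C\neq\emptyset$.}
\end{cases}
\]
Let $r$ be the largest of these numbers. Then $r(G_0,k_0)=r$. More precisely:
\begin{itemize}
\item[(a)] $D(G,G_0)\gtrsim W_r^r(G,G_0)$ for $G\in\Ocal_{k_0}$ near $G_0$.
\item[(b)] The exponent $r$ is attained.
\end{itemize}
\end{theorem}

In the terminology of \cite{HN19}, the singularity level of $G_0$ is $r-1$. The value $3$ for a lone Gaussian atom is the known $n^{-1/6}$ rate \cite{Chiogna,HL}. The proof also shows that the errors in the weights, and in the locations and scales of skew atoms, are $O(D)$.

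\begin{proposition}{\bf (Values of $s$)}\label{prop:values}
\begin{itemize}
\item[(i)] If the members of $C$ have the same sign, then $s(C)=\min\{\ell,2\}$.
\item[(ii)] For every nonempty $S\subset C$, $s(C)\ge2z(S)+1$ and $s^*(C)\ge2z(S)+2$.
\item[(iii)] Always $s(C)\le2\ell-1$ and $s^*(C)\le2\ell$. Equality holds if and only if $p_i/m_i$ is proportional to $\prod_{j\in C\setminus\{i\}}(m_i^{-2}-m_j^{-2})^{-1}$.
\end{itemize}
\end{proposition}

The condition in (iii) can be met with positive weights whenever the signs of the $m_i$ alternate as $|m_i|$ increases. So for $k_0\ge3$ the largest order is $2k_0-1$. The values $\overline s=3$ and $\overline s=5$ computed in \cite{HN15} agree with the worst cases for $\ell=2$ and $\ell=3$.

\paragraph{Example.}
Write $c_i=p_i/m_i$. A pair has $s=3$ if $c_1+c_2=0$, and $s=2$ otherwise. A triple with no vanishing subsum has $s=3$ if $c_1c_2c_3(c_1+c_2+c_3)<0$, and $s=2$ otherwise. The triple with a common location and
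\[
m=(1,-1/\sqrt2,1/\sqrt3),\qquad v=(2,3/2,4/3),\qquad p\propto(1,\sqrt2,1/\sqrt3)
\]
has $s=5$, and hence the rate $n^{-1/10}$.

\section{Over-fitted skew-normal mixtures}\label{sec:over}

Now let $M\ge2$. If $G_0$ has a Gaussian atom or a mirror pair, one extra atom suffices to produce other measures, arbitrarily close to $G_0$, with the same density. The order is then infinite. The next theorem covers all remaining $G_0$.

\begin{theorem}{\bf (Over-fitted setting)}\label{thm:over}
Suppose that $G_0$ has no Gaussian atom and no mirror pair.
\begin{itemize}
\item[(a)] If every class is conformant, then $D(G,G_0)\gtrsim W_{2M}^{2M}(G,G_0)$ for $G\in\Ocal_k$ near $G_0$, and the exponent $2M$ is attained.
\item[(b)] Otherwise the exponent $2M+1$ is attained. If $\ell$ is the size of the largest non-conformant class, then for $G\in\Ocal_k$ near $G_0$,
\[
D(G,G_0)\gtrsim W_1^{R}(G,G_0),\qquad R=\ell(\ell+M-2)+1 .
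\]
In particular $r(G_0,k)=2M+1$ if $\ell=2$.
\end{itemize}
\end{theorem}

We make two remarks.
\begin{itemize}
\item[(i)] For generic $G_0$ and two extra components the order is $6$, and not $4$ as suggested in \cite[Section 4.3]{HN15}.
\item[(ii)] A generic non-conformant pair has exact-fitted order $2$. One extra component raises it to $5$, which exceeds the value $4$ for Gaussian mixtures.
\end{itemize}

Part (a) carries over to the multivariate kernel of \cite{ADV}. This is the law of $\theta+U^{1/2}Z+\lambda|Z'|$, where $\theta,\lambda\in\R^d$, $U$ is positive definite and $Z\sim N(0,I_d)$. Its parameter $(\theta,\Sigma,\lambda)$, with $\Sigma=U+\lambda\lambda^T$, again ranges over a compact set containing the true atoms in its interior.

\begin{corollary}\label{cor:multi}
In any dimension, if all $\lambda_i\ne0$ and the pairs $(\theta_i,U_i)$ are distinct, then $V(p_G,p_{G_0})\gtrsim W_{2M}^{2M}(G,G_0)$ for $G\in\Ocal_k$ near $G_0$, and the exponent $2M$ is attained.
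\end{corollary}

\section{Minimax bounds and rates of estimation}\label{sec:minimax}

\subsection{Rates at a given mixing measure}

Given an i.i.d.\ sample of size $n$, let $\widehat G_n$ minimize over $\Ocal_k$ the Kolmogorov distance between the mixture and the empirical distribution, as in \cite{Chen,HK}.

\begin{corollary}\label{cor:rates}
Suppose that $G_0$ is identifiable in $\Ocal_k$, and that $r=r(G_0,k)$ is given by Theorem \ref{thm:exact}, by Theorem \ref{thm:over}(a), or by Theorem \ref{thm:over}(b) with $\ell=2$. Let $\mathcal B_n=\{G\in\Ocal_k:h(p_G,p_{G_0})\le n^{-1/2}\}$. Then
\[
\inf_{\widetilde G_n}\sup_{G\in\mathcal B_n}\Ex_GW_1(\widetilde G_n,G)\ \asymp\ \sup_{G\in\mathcal B_n}\Ex_GW_1(\widehat G_n,G)\ \asymp\ n^{-1/(2r)} .
\]
\end{corollary}

\begin{proof}
By compactness and identifiability, $W_1^r(G,G_0)\lesssim D(G,G_0)$ on all of $\Ocal_k$. For $G\in\mathcal B_n$ we have $D(G,G_0)\lesssim n^{-1/2}$, and the Dvoretzky--Kiefer--Wolfowitz inequality gives $\Ex_GD(\widehat G_n,G_0)\lesssim n^{-1/2}$. The upper bound follows from the triangle and Jensen inequalities. For the lower bound apply Le Cam's two-point method to $G_0$ and $G_\eps$, where $\eps$ is a small multiple of $n^{-1/(2r)}$.
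\end{proof}

In the same way, the Hellinger rate $(\log n/n)^{1/2}$ of the maximum likelihood estimator \cite[Section 5.1]{HN15} gives it the rate $(\log n/n)^{1/(2r)}$ in $W_1$.

\subsection{Uniform rates}

Heinrich and Kahn \cite{HK} showed that minimax rates over fixed neighborhoods can be slower than rates of the above kind, because both measures in the comparison may move. For skew-normal mixtures this happens even without over-fitting. Put
\[
\mathcal R_n(G_0,k,\rho)=\inf_{\widetilde G_n}\ \sup_{G\in\Ocal_k:\,W_1(G,G_0)\le\rho}\Ex_GW_1(\widetilde G_n,G).
\]

\begin{theorem}{\bf (Uniform rates)}\label{thm:unif}
\begin{itemize}
\item[(a)] Suppose that $G_0$ has no Gaussian atom and no mirror pair, and that $\sum_{i\in C}e_ip_i/m_i\ne0$ for every class $C$ and every nonzero $e\in\{-1,0,1\}^C$. Let $\ell$ be the size of the largest class. Then $D(G,G')\gtrsim W_{2\ell-1}^{2\ell-1}(G,G')$ for $G,G'\in\Ocal_{k_0}$ near $G_0$, and for all small $\rho>0$,
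\[
\mathcal R_n(G_0,k_0,\rho)\asymp n^{-1/(4\ell-2)} .
\]
\item[(b)] If $G_0$ has a skew atom and $M\ge2$, then for every $\rho>0$,
\[
\mathcal R_n(G_0,k,\rho)\gtrsim n^{-1/(10M-8)} .
\]
\end{itemize}
\end{theorem}

Conformance plays no role in (a). Taking $k_0=1$ in (b) gives the lower bound $n^{-1/(10k-8)}$ over $\Ocal_k$, for any $\Theta$ with nonempty interior. For $k\ge3$ the underlying exponent $5k-4$ exceeds $4k-2$, the number of moments that separates any two mixtures of $k$ Gaussians (see \cite{KMV} and Lemma \ref{lem:zeros}).

\section{Proofs of the theorems}\label{sec:proofs}

To prove a local lower bound for $D$, it suffices to take an arbitrary sequence $G\to G_0$ and establish the bound along a subsequence. We suppress the index of the sequence and pass to subsequences freely. For a power series $T$, the statement $T=O(D)$ means that each coefficient is $O(D)$.

\subsection{Auxiliary lemmas}

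The first lemma extracts coefficients from \eqref{eq:key} without a Taylor remainder. This is what allows the fitted weights to vanish. Its proof uses Noetherianity, which was applied to mixtures in a different way in \cite{BS}.

\begin{lemma}\label{lem:sep}
The functions $t^je^{\theta t+vt^2/2}$ and $t^je^{\theta t+vt^2/2}E(\lambda t)$, with $j\ge0$ and $\lambda>0$, are linearly independent. Call them basis functions.

Fix parameters $\eta_1^*,\dots,\eta_K^*$, not necessarily distinct. Expand $L_{\eta_i}$ around $\eta_i^*$ in basis functions, by developing $e^{at+bt^2/2}$ and the integral in \eqref{eq:key} in powers of $t$. Then the coefficient of any fixed basis function in $\sum_ic_iL_{\eta_i}$ is
\[
O\Big(\sup_x\Big|\sum_ic_iH(x|\eta_i)\Big|\Big),
\]
uniformly over real $c_i$ and over $\eta_i$ near $\eta_i^*$.
\end{lemma}

The second lemma combines the zero count of \cite{KMV} with a rescaling argument like that of \cite{HK}. Part (i) is a statement about Gaussian mixtures (compare \cite{ZZ,Sep,Cov}), for which we claim no novelty.

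\begin{lemma}\label{lem:scale}
Consider sequences in which the numbers $a_j,b_j$ and the intervals $I_j$ stay bounded.
\begin{itemize}
\item[(i)] If $T=c_0+\sum_{j=1}^Mc_je^{a_jt+b_jt^2/2}$ with $c_1,\dots,c_M\ge0$, then
\[
\sum_{j=1}^Mc_j(a_j^2+|b_j|)^M\lesssim\max_{e\le2M}|[t^e]T| .
\]
\item[(ii)] Let $T=t^2\sum_{j=1}^\ell\int_{I_j}e^{a_jt+wt^2/2}\gamma_j(w)\,dw$. Suppose that $\sup_{I_j}|\gamma_j-c_j|\to0$, for constants $c_j$ with no vanishing nonempty subsum. Then
\[
\max_j|I_j|^{2\ell-1}\lesssim\max_{e\le4\ell-2}|[t^e]T| .
\]
\end{itemize}
\end{lemma}

The third lemma turns sign changes into cancellation.

\begin{lemma}\label{lem:bal}
For each $\tau\in[0,\infty)^{N+1}$ with $\sum_j\tau_j=\eps$, let $J_0,\dots,J_N$ be adjacent intervals of lengths $\tau_0,\dots,\tau_N$, listed from left to right, whose endpoints are continuous in $\tau$. Let $\tau\mapsto F_\tau\in L^1(\R)$ be continuous, with $F_\tau=0$ outside $J=\bigcup J_j$. Suppose that, for a fixed choice of sign, $\pm(-1)^jF_\tau>0$ almost everywhere on $J_j$ for all $j$. Then there is a $\tau$ such that, for every smooth $\psi$,
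\[
\Big|\int\psi F_\tau\Big|\le\eps^N\,\omega\,\sup_J|\psi^{(N)}|,\qquad\text{where }\omega=\min_j\int_{J_j}|F_\tau| .
\]
\end{lemma}

\begin{lemma}\label{lem:hel}
\begin{itemize}
\item[(i)] Let $G,G'\to G_0$ satisfy \eqref{eq:F}, where $(\theta,u)$ belongs to a class of $G_0$, and $F$ is the function supplied by Lemma \ref{lem:bal} with $J\subset[-\eps,\eps]$ and $\eps\to0$. Then $h(p_G,p_{G'})\lesssim\eps^N\omega$.
\item[(ii)] Let $G_\tau$ have fixed weights and atoms analytic in $\tau$, and equal $G_0$ at $\tau=0$. If $L_{G_\tau}-L_{G_0}=O(\tau^r)$ coefficientwise, for an integer $r$, then $h(p_{G_\tau},p_{G_0})=O(\tau^r)$.
\end{itemize}
\end{lemma}

Finally, let $P=\pm\prod_{j=1}^N(w-w_j)$ with real $w_j$, and put $\Pi(s)=\prod_j(s+|w_j|)$. On $[-s,s]$,
\begin{equation}\label{eq:poly}
|P^{(e)}|\lesssim\Pi(s)/s^e\ \text{ everywhere},\qquad |P|\gtrsim\Pi(s)\ \text{ outside a set of measure }s/4 ,
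\end{equation}
with constants depending only on $N$. For the second bound, remove the points within $s/(8N)$ of a zero and use $s+|w_j|\le2s+|w-w_j|$.

\subsection{Reduction to a moment problem}\label{sec:red}

Assume that $G_0$ has no mirror pair, and that either $k=k_0$ or $G_0$ has no Gaussian atom. Let $G\to G_0$ in $\Ocal_k$ and write $D=D(G,G_0)$. We may assume that the number of atoms of $G$ is constant and that each atom converges. Call an atom \emph{stray} if its limit is not an atom of $G_0$.

\paragraph{Step 1: the weights.}
Move each atom of $G$ to its limit and subtract $G_0$, to obtain a signed measure $\nu$ of total mass zero. Apply Lemma \ref{lem:sep} to $G-G_0$ and the basis functions with $j=0$. The second term of \eqref{eq:key} has a factor $t$ and does not contribute. We find that the $\nu$-mass of the set of points with a given $(\theta,v)$ is $O(D)$. We also find that
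\[
\nu\{\eta_i\}=\nu\{\eta_i^-\}+O(D)
\]
for each skew atom $\eta_i$, where $\eta_i^-$ is its mirror image.

If $k=k_0$ there are no stray atoms. So $\nu\{\eta_i\}=O(D)$ for skew atoms, and then also for Gaussian atoms. If $G_0$ has no Gaussian atom, summing the display over $i$ shows that the stray mass plus $\sum_i\nu\{\eta_i^-\}$ is $O(D)$. All these terms are nonnegative, since no $\eta_i^-$ is an atom of $G_0$. In both cases the stray mass and all $\nu\{\eta_i\}$ are $O(D)$.

We may therefore delete the stray atoms and renormalize the others, which changes the distribution function by $O(D)$. The atoms tending to $\eta_i$ are then $(\theta_i+a_{ij},v_i+b_{ij},\lambda_{ij})$, with weights $p_iq_{ij}$ and $\sum_jq_{ij}=1$. There are at most $M$ of them. The original $G$ satisfies, for $r\ge1$,
\begin{equation}\label{eq:W}
W_r^r(G,G_0)\lesssim D+\sum_{i,j}q_{ij}\big(|a_{ij}|+|b_{ij}|+|\lambda_{ij}-\lambda_i|\big)^r .
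\end{equation}
For skew $\eta_i$, the displacement $y_{ij}=\lambda_i^2-\lambda_{ij}^2$ satisfies $|y_{ij}|\asymp|\lambda_{ij}-\lambda_i|$.

\paragraph{Step 2: the remaining coefficients.}
Apply Lemma \ref{lem:sep} to the modified measure. For a skew atom $\eta_i$, the basis functions $t^je^{\theta_it+v_it^2/2}E(|\lambda_i|t)$ receive no contribution from the other true atoms. Hence
\begin{equation}\label{eq:A}
A_i(t):=\sum_jq_{ij}e^{a_{ij}t+b_{ij}t^2/2}-1=O(D).
\end{equation}
Fix a class with parameters $(\theta,u)$ and skew members $C$, and put
\[
B(t)=\sum_{i\in C}\sum_jq_{ij}e^{a_{ij}t+b_{ij}t^2/2}\int_0^{y_{ij}}e^{wt^2/2}g_i(w)\,dw,
\qquad F=\sum_{i\in C}\sum_jq_{ij}\,g_i\chi_{y_{ij}} .
\]
Consider the basis functions $t^je^{\theta t+ut^2/2}$. A skew atom with $(\theta_i,v_i)=(\theta,u)$ contributes $p_iA_i=O(D)$. All other contributions come from the class. By \eqref{eq:key} and \eqref{eq:g}, a class with no Gaussian atom satisfies
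\begin{equation}\label{eq:B}
B=O(D).
\end{equation}
If the class has a Gaussian atom of weight $p_0$, fitted by $(\theta+a,u+b,\lambda)$, then instead
\begin{equation}\label{eq:BG}
p_0\big\{e^{at+bt^2/2}(1+E(\lambda t))-1\big\}-\frac{t}{\sqrt{2\pi}}B(t)=O(D).
\end{equation}

\subsection{Exact-fitted mixtures}

\paragraph{PROOF OF PROPOSITION \ref{prop:values}.}
(i) Every $z(S)$ is zero. The gaps on the right of the marker have one sign and those on the left have the other.

(ii) Let $z=z(S)$. The case $z=0$ is clear, so let $z\ge1$. Label $S=\{1,\dots,K\}$ so that $\xi_i=m_i^{-2}$ increases. Put $T(\xi)=\sum_{i\in S:\,\xi_i\le\xi}p_i/m_i$. This nonzero step function vanishes outside $[\xi_1,\xi_K)$, and
\[
\Lambda_j(S)=-j\int T(\xi)\,\xi^{j-1}d\xi\qquad(j\ge1).
\]
So $T$ is orthogonal to the polynomials of degree at most $z-2$, and it has at least $z-1$ sign changes. If it has exactly $z-1$, test it against the monic polynomial vanishing at these points. This shows that $\Lambda_z(S)$ and $T(\xi_{K-1})$ have opposite signs.

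Place $K,K-1,\dots,1$ to the right of the marker, in this order, and the rest of $C$ to the left. The gaps on the right have the sets $\{1,\dots,j\}$ for $j=K,\dots,1$. The first has the sign of $\Lambda_z(S)$. The others have the sign of $T(\xi_j)$ whenever this is nonzero. In either case there are at least $z+1$ runs on the right, and a suitable sign at the marker makes one more.

(iii) We have $\runs\le\ell$, $\runs^*\le\ell+1$ and $z(\sigma)\le\ell-1$. By (ii), equality holds exactly when $z(C)=\ell-1$. The solutions of this Vandermonde system are the stated ones. \qed

\paragraph{PROOF OF THEOREM \ref{thm:exact}.}
Steps 1--3 prove (a), and Steps 4--5 prove (b).

\paragraph{Step 1.}
Each true atom is fitted by one atom, so we drop the index $j$. By \eqref{eq:A}, $a_i$ and $b_i$ are $O(D)$ for skew atoms. Fix a class, and put $\mu_e=\int w^eF(w)\,dw$. Then
\[
B=\sum_{e\ge0}\mu_e\frac{(t^2/2)^e}{e!}+O(D).
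\]
Suppose that $C\ne\emptyset$, and let $\eps=\max_{i\in C}|y_i|$. Order the $y_i$ and $0$, breaking ties arbitrarily, to get an arrangement $\sigma$ with the marker at $0$. On the interval corresponding to a gap, $F=\pm\sum_{i\in S}g_i$, with the plus sign on the right of $0$. By \eqref{eq:gS}, $F$ has there the sign of the gap, and $|F(w)|\gtrsim|w|^{z(\sigma)}$. These intervals cover $(0,\eps)$ or $(-\eps,0)$, up to finitely many points. So for $P$ as in \eqref{eq:poly},
\begin{equation}\label{eq:main}
\int_{|w|>\eps/2}|PF|\gtrsim\eps^{N+z(\sigma)+1}.
\end{equation}

\paragraph{Step 2: no Gaussian atom in the class.}
By \eqref{eq:B}, each $\mu_e$ is $O(D)$. Let $P$ have simple zeros at the sign changes of $F$, with $PF\ge0$. Then $N+1\le\runs(\sigma)$ and $\int|PF|=\int PF=O(D)$. Now \eqref{eq:main} gives $\eps^{s(C)}\lesssim D$.

\paragraph{Step 3: a Gaussian atom in the class.}
Write
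\[
e^{at+bt^2/2}(1+E(\lambda t))=\exp\Big(\sum_{j\ge1}\kappa_j\frac{t^j}{j!}\Big)=\sum_{j\ge0}\nu_j\frac{t^j}{j!} .
\]
Here $\kappa_1=a+\sqrt{2/\pi}\,\lambda$, $\kappa_2=b-2\lambda^2/\pi$, and $\kappa_j=d_j\lambda^j$ for $j\ge3$. The constants $d_3=\sqrt{2/\pi}\,(4/\pi-1)$ and $d_4=8(\pi-3)/\pi^2$ are nonzero. By \eqref{eq:BG}, $\nu_2$ and $\nu_4$ are $O(D)$, and $\mu_e$ is a fixed positive multiple of $\nu_{2e+1}$ up to $O(D)$. Thus $\kappa_2=-\kappa_1^2+O(D)$, and
\begin{equation}\label{eq:nu}
\nu_3=d_3\lambda^3-2\kappa_1^3+O(D),\qquad
\nu_4=d_4\lambda^4+4d_3\lambda^3\kappa_1-2\kappa_1^4+O(D).
\end{equation}
If $C=\emptyset$, then $\kappa_1$ and $\nu_3$ are $O(D)$. Hence $|a|+|b|+|\lambda|\lesssim D^{1/3}$, as required.

Let $C\ne\emptyset$, and put $\mu=|\mu_0|\lesssim\eps$. Then $|\kappa_1|\lesssim\mu+D$, and the formula for $\nu_4$ gives $|\lambda|\lesssim\mu+D^{1/4}$. Consequently
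\begin{equation}\label{eq:mu}
|a|+|b|+|\lambda|\lesssim\eps+D^{1/4},\qquad
|\mu_1|\lesssim\mu^3+D^{3/4},\qquad |\mu_e|\lesssim\mu^{2e+1}+D\quad(e\ge2).
\end{equation}
It remains to bound $\eps$, which we may assume positive. Put $\rho=\mu^{3/2}=o(\eps)$. Choose $P$ with zeros in $\{\rho\le|w|\le\eps\}$ such that $PF\ge0$ for $|w|>\rho$ and $P(0)\mu_0\le0$. This is possible with $N+1\le\runs^*(\sigma)$, because the last condition prescribes one sign at the marker. Expanding $P$ at $0$ gives
\[
\int_{|w|>\rho}|PF|+\mu|P(0)|=\sum_{e\ge1}\frac{P^{(e)}(0)}{e!}\mu_e-\int_{|w|\le\rho}PF .
\]
If $\mu>0$, then $\Pi(\rho)\le2^N|P(0)|$, so $|P^{(e)}|\lesssim|P(0)|/\rho^e$ on $[-\rho,\rho]$. Also $|P'(0)|\lesssim\eps^{N-1}$, and $F$ and the coefficients of $P$ are bounded. By \eqref{eq:mu} the right side is therefore
\[
O\big(\mu^{3/2}|P(0)|+\eps^{N-1}D^{3/4}+D\big).
\]
This also holds when $\mu=0$. The first term is absorbed by $\mu|P(0)|$. With $z=z(\sigma)$, \eqref{eq:main} yields
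\[
\eps^{N+z+1}\lesssim\eps^{N-1}D^{3/4}+D .
\]
So either $\eps^{s^*(C)}\lesssim D$ or $\eps^{4(z+2)/3}\lesssim D$. The exponent $4(z+2)/3$ is at most $4$ if $z\le1$. Otherwise it is at most $2z+2\le s^*(C)$, by Proposition \ref{prop:values}(ii). Together with \eqref{eq:mu} and \eqref{eq:W}, this proves (a).

\paragraph{Step 4: $s(C)$ and $s^*(C)$ are attained.}
Fix an arrangement $\sigma$. Select one gap from each run, including a gap with $z(S)=z(\sigma)$. Give the selected gaps lengths $\tau_0,\dots,\tau_N$ with sum $\eps$, give the other gaps length zero, and put the marker at $0$. Use the resulting positions of the members as their displacements $y_i$, and leave all other parameters unchanged.

By \eqref{eq:gS}, $F_\tau=\sum g_i\chi_{y_i}$ satisfies the hypotheses of Lemma \ref{lem:bal} for small $\eps$, with $N+1=\runs(\sigma)$ and $\omega\lesssim\eps^{z(\sigma)+1}$. Lemma \ref{lem:hel}(i) gives $h\lesssim\eps^{\runs(\sigma)+z(\sigma)}$. Some $|y_i|$ is at least $\eps/2$, so $W_1\gtrsim\eps$.

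Now let the class have a Gaussian atom, and let $\varsigma$ be the best sign for the marker. If the marker does not form a run by itself, then $\runs^*(\sigma)=\runs(\sigma)$ and we are done. Otherwise give the marker an interval $[-\tau_j,0]$ of its own, and place the gaps on its left beyond that interval. Change the Gaussian atom to $(\theta,u,-\varsigma\sqrt{\tau_j})$. By \eqref{eq:key}, this adds $\varsigma p_0|w|^{-1/2}$ to $F$ on $[-\tau_j,0]$. The added term dominates the bounded terms, so $F$ has the sign $\varsigma$ there. The same two lemmas now apply with $N+1=\runs^*(\sigma)$. Either $\tau_j$ or some $|y_i|$ is at least $\eps/2$, so again $W_1\gtrsim\eps$.

\paragraph{Step 5: the exponents $3$ and $4$.}
Given a Gaussian atom, take $\lambda=\tau$ and choose $a,b$ so that $\kappa_1=\kappa_2=0$. Lemma \ref{lem:hel}(ii) gives $h=O(\tau^3)$.

If the atom has a skew cousin $\eta_1$, give the cousin the displacement $\tau^3$. Then $\mu_e=O(\tau^{3e+3})$ and $\mu_1=g_1(0)\tau^6/2+O(\tau^9)$. Take $\lambda=\gamma\tau^2$, and choose $a,b$ so that $\kappa_1=\mu_0/(\sqrt{2\pi}\,p_0)$ and $\kappa_2=-\kappa_1^2$. The coefficients of $t$ and $t^2$ on the left of \eqref{eq:BG} vanish. Since $\nu_3=d_3\lambda^3-2\kappa_1^3$, one value $\gamma\ne0$ makes the coefficient of $t^3$ be $O(\tau^9)$. All higher coefficients are $O(\tau^8)$. Hence $h=O(\tau^8)$ while $W_1\asymp\tau^2$, and the exponent $4$ is attained. \qed

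\subsection{Over-fitted mixtures}

\paragraph{PROOF OF THEOREM \ref{thm:over}.}
We use the notation of Section \ref{sec:red}, and put $\alpha_{ij}=a_{ij}^2+|b_{ij}|$.

\paragraph{Step 1: locations and scales.}
By \eqref{eq:A} and Lemma \ref{lem:scale}(i),
\begin{equation}\label{eq:alpha}
\sum_{i,j}q_{ij}\alpha_{ij}^M\lesssim D .
\end{equation}
Fix a class $C$. From now on, sums run over the atoms fitted to $C$, and we omit the indices. The even part of $e^{at+bt^2/2}$ is $\sum_e\varphi_e(t^2/2)^e$, where $\varphi_0=1$ and $|\varphi_e|\lesssim\alpha^e$. Multiplying $e^{wt^2/2}$ by $t^2/2$ amounts to differentiating it in $w$. So the even coefficients in \eqref{eq:B} show that
\[
\sum q\int_0^y\sum_{e\ge0}\varphi_eP^{(e)}(w)\,g_i(w)\,dw=O(D)
\]
for polynomials $P$ of bounded degree with bounded coefficients. Separating the term $e=0$ gives
\begin{equation}\label{eq:test}
\Big|\int PF\Big|\lesssim D+\sum q\,|y|\sum_{e\ge1}\alpha^e\sup_{|w|\le|y|}|P^{(e)}(w)| .
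\end{equation}

\paragraph{Step 2: conformant classes.}
All $g_i$ have the same sign. Taking $P=w^{2M-1}$ in \eqref{eq:test} gives
\[
\sum q\,y^{2M}\lesssim D+\sum q\sum_{e=1}^{2M-1}\alpha^e|y|^{2M-e}.
\]
By Young's inequality and \eqref{eq:alpha}, $\sum q\,y^{2M}\lesssim D$. With \eqref{eq:W}, this proves the inequality in (a).

\paragraph{Step 3: sign changes in a non-conformant class.}
Let $C$ have size $\ell\ge2$, and let $R=\ell(\ell+M-2)+1$. At most $\ell+M-1$ atoms are fitted to $C$. Their displacements and $0$ bound at most $\ell+M-1$ gaps. On each gap $F=\pm g_\beta$, where $g_\beta=\sum_i\beta_ig_i$ and $\beta_i$ is the total of the $q_{ij}$ whose displacements lie beyond the gap, as seen from $0$.

The matrix $(g_i^{(e)}(0))_{i\in C,\,0\le e<\ell}$ is a Vandermonde matrix up to nonzero factors, so it is invertible. Hence for each $\beta\ne0$ there is an $e<\ell$ such that
\begin{equation}\label{eq:der}
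|g_\beta^{(e)}|\gtrsim\|\beta\|_1\quad\text{on a fixed neighborhood of }0 .
\end{equation}
By Rolle's theorem each gap carries at most $\ell$ runs of signs. The first and last gaps carry at most one each. Indeed, on each of them $F$ is either a multiple of a single $g_i$ or equal to $\pm\sum_{i\in C}g_i$, and \eqref{eq:gS} applies. So the number $N$ of sign changes of $F$ satisfies $N+1\le\ell(\ell+M-3)+2$, that is, $N+\ell\le R$.

\paragraph{Step 4: the inequality in (b).}
Let $P$ have simple zeros at the sign changes of $F$, with $PF\ge0$. Put $\Psi(s)=s^\ell\,\Pi(s)$. This is a monic polynomial of degree at most $R$, with nonnegative coefficients and no constant term.

Consider an atom with weight $q$ and displacement $y$. On every gap between $0$ and $y$ we have $\|\beta\|_1\ge q$. We use the sublevel set estimate (see \cite{CCW}): if $|g^{(e)}|\ge1$ on an interval and $e\ge1$, then the subset on which $|g|\le s^e$ has measure at most $C_es$. With \eqref{eq:der}, it shows that $|F|\gtrsim q|y|^{\ell-1}$ between $0$ and $y$, outside a set of measure $|y|/4$. By \eqref{eq:poly}, $\int|PF|\gtrsim q\Psi(|y|)$. Summing over the atoms,
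\[
\int PF\gtrsim\sum q\,\Psi(|y|).
\]

To bound the right side of \eqref{eq:test}, take a large constant $K$, and put $s=\max\{|y|,K\alpha^{1/\ell}\}$ for each atom. Then $\alpha\le(s/K)^\ell\le s$. By \eqref{eq:poly}, the term of that atom is at most a constant, independent of $K$, times
\[
q\,\alpha\,\Pi(s)\le K^{-\ell}q\,\Psi(s)\le K^{-\ell}q\,\Psi(|y|)+K^Rq\,\Psi(\alpha^{1/\ell}).
\]
For large $K$ the first part is absorbed, which leaves
\[
\sum q\,\Psi(|y|)\lesssim D+\sum q\,\Psi(\alpha^{1/\ell}).
\]
Since $R\ge\ell M$, H\"older's inequality and \eqref{eq:alpha} give $\sum q\,\alpha^{e/\ell}\lesssim D^{e/R}$ for $1\le e\le R$. Also $D\le\Psi(D^{1/R})$. So the right side is $O(\Psi(D^{1/R}))$. The weights $q$ sum to $\ell$, and Jensen's inequality gives
\[
\Psi\Big(\frac1\ell\sum q|y|\Big)\le C_1\Psi(D^{1/R})\le\Psi(C_1D^{1/R})
\]
for some $C_1\ge1$. Thus $\sum q|y|\lesssim D^{1/R}$. The exponent $R$ increases with $\ell$ and exceeds $2M$. So Step 2, \eqref{eq:alpha} and \eqref{eq:W} complete the proof of the inequality in (b).

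\paragraph{Step 5: $2M$ is attained.}
We use Gauss--Hermite quadrature, as is done for Gaussian mixtures in \cite{WY,ZZ}. Let $x_j$ and $q_j$, $j\le M$, be nodes and weights that match the first $2M-1$ standard normal moments. Replace $\eta_1$ by the atoms $(\theta_1+\tau x_j,\,v_1-\tau^2,\,\lambda_1)$ with weights $p_1q_j$. Then $W_1\asymp\tau$ and
\[
L_G-L_{G_0}=p_1L_{\eta_1}(t)\Big(e^{-\tau^2t^2/2}\sum_jq_je^{\tau x_jt}-1\Big)=O(\tau^{2M}).
\]
Apply Lemma \ref{lem:hel}(ii).

\paragraph{Step 6: $2M+1$ is attained.}
Take cousins $\eta_1,\eta_2$ of opposite signs with $|g_1(0)|\ge|g_2(0)|$, and put $\varrho=-g_2/g_1$. Then $0<\varrho(0)\le1$, and $\varrho'(0)\ne0$ because $\lambda_1^2\ne\lambda_2^2$. Suppose that $\varrho'(0)<0$. In the other case, reflect the construction to the negative half-line.

Cut $[0,\eps]$ at $0=w_0\le w_1\le\dots\le w_{2M}=\eps$. Give $\eta_2$ the displacement $\eps$. Split $\eta_1$ into $M$ atoms with displacements $w_1,w_3,\dots,w_{2M-1}$. Choose their weights so that, for $1\le j<M$, the atoms after the $j$th carry the fraction $\varrho(w_{2j})$ of $p_1$. The weights are nonnegative because $\varrho$ decreases and $\varrho(0)\le1$. Then \eqref{eq:F} holds with $G'=G_0$ and
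\[
\frac{F(w)}{g_1(w)}=
\begin{cases}
1-\varrho(w),&0<w<w_1,\\
\varrho(w_{2j})-\varrho(w),&w_{2j-1}<w<w_{2j+1},\quad 1\le j<M,\\
-\varrho(w),&w_{2M-1}<w<\eps .
\end{cases}
\]
The signs on the $2M$ intervals alternate, and $|F|\lesssim\eps$ on $(w_1,w_2)$. Lemmas \ref{lem:bal} and \ref{lem:hel}(i) apply with $N=2M-1$ and $\omega\lesssim\eps^2$, and give $h\lesssim\eps^{2M+1}$. The displacement of $\eta_2$ gives $W_1\gtrsim\eps$. \qed

\paragraph{PROOF OF COROLLARY \ref{cor:multi}.}
The projection of a component on a unit vector $e$ is skew-normal with parameter $(e^T\theta,e^T\Sigma e,e^T\lambda)$. Let $d_0=d(d+1)/2$, and choose $k_0d_0$ generic unit vectors. Any $d_0$ of these projections determine $(\theta,\Sigma,\lambda)$ linearly. Each of them sends $G_0$ to a measure with $k_0$ skew atoms and no cousins. Projection does not increase $V$, so Theorem \ref{thm:over}(a) bounds $W_{2M}^{2M}$ by a multiple of $V$ in each projection.

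For any parameter $\eta$, some atom of $G_0$ is the nearest one in at least $d_0$ projections. So the distance from $\eta$ to the support of $G_0$ is at most a constant times the largest projected distance. Hence the $2M$th power of this distance has $G$-integral $O(V)$. Any one projection then shows that the mass of $G$ near each $\eta_i$ is $p_i+O(V)$. This proves the inequality.

For attainment, repeat Step 5 with the atoms $(\theta_1+\tau x_je,\,\Sigma_1-\tau^2ee^T,\,\lambda_1)$. The proof of Lemma \ref{lem:hel}(ii) is the same in $\R^d$. \qed

\subsection{Uniform rates}

\paragraph{PROOF OF THEOREM \ref{thm:unif}.}
By Le Cam's method, pairs $G,G'\to G_0$ with $W_1(G,G')\gtrsim\eps$ and $h(p_G,p_{G'})\lesssim\eps^r$ give $\mathcal R_n\gtrsim n^{-1/(2r)}$. Conversely, if $D\gtrsim W_1^r$ for all pairs in a neighborhood, the minimum distance estimator over that neighborhood gives $\mathcal R_n\lesssim n^{-1/(2r)}$.

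\paragraph{Step 1: the inequality in (a).}
Let $G,G'\to G_0$ and $D=D(G,G')$. Denote the weights of $G$ by $p_iq_i$, so that $q_i\to1$, and mark the quantities belonging to $G'$ with primes. As in \eqref{eq:A}, Lemma \ref{lem:sep} gives
\[
q_ie^{a_it+b_it^2/2}-q_i'e^{a_i't+b_i't^2/2}=O(D).
\]
So $q_i-q_i'$, $a_i-a_i'$ and $b_i-b_i'$ are $O(D)$. As in \eqref{eq:B}, it follows that for each class
\[
\sum_{i\in C}q_i\int_{y_i'}^{y_i}e^{a_it+(b_i+w)t^2/2}g_i(w)\,dw=O(D).
\]
Along a subsequence the signs of $y_i-y_i'$ are constant. Lemma \ref{lem:scale}(ii) then applies with $c_i=\pm g_i(0)=\pm p_i/(m_i\sqrt u)$, and gives $|y_i-y_i'|^{2\ell-1}\lesssim D$. Matching corresponding atoms proves the inequality.

\paragraph{Step 2: the lower bound in (a).}
In a class of size $\ell$ the numbers $|g_i(0)|$ are distinct. Label the class so that $|g_1(0)|$ is the smallest. Cut $[0,\eps]$ into intervals $J_0,\dots,J_{2\ell-2}$. Take $y_1=\eps$ and $y_1'=0$. For $i\ge2$ let $y_i,y_i'$ be the endpoints of $J_{2i-3}$, ordered so that $g_i(\chi_{y_i}-\chi_{y_i'})$ has the sign opposite to $g_1$. Then \eqref{eq:F} holds with $F=\sum_ig_i(\chi_{y_i}-\chi_{y_i'})$, whose signs on the $J_j$ alternate. Lemmas \ref{lem:bal} and \ref{lem:hel}(i), with $N=2\ell-2$ and $\omega\lesssim\eps$, give $h\lesssim\eps^{2\ell-1}$. Also $W_1(G,G')\gtrsim\eps$.

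\paragraph{Step 3: the weights for (b).}
Let $(\theta,v,\lambda)$ be a skew atom of $G_0$ with weight $p$, and let $u=v-\lambda^2$. By reflection we may assume $\lambda>0$. Put
\[
\gamma(w)=(\lambda^2-w)^{-1/2},\qquad \gamma_i(w)=(\lambda^2+i\eps-w)^{-1/2}\quad(1\le i\le M).
\]
For $0\le e<M$, the function $K_e=\eps^{-e}\sum_{i=0}^e(-1)^i\binom ei\gamma_{i+1}$ tends to $\gamma^{(e)}$ near $0$, with all derivatives, as $\eps\to0$. The Hankel matrices $(\gamma^{(e+e')}(0))$ are positive definite, because $\gamma(w)=\int_0^\infty e^{ws}e^{-\lambda^2s}(\pi s)^{-1/2}ds$.

Cut $[0,\eps]$ at $0=w_0\le\dots\le w_{3M-2}=\eps$, and put $J_j=[w_j,w_{j+1}]$. Choose $K=K_{M-1}+\sum_{e<M-1}\beta_eK_e$ to vanish at $w_M,\dots,w_{2M-2}$, counted with multiplicity. Write these conditions as the vanishing of the divided differences of orders $0,\dots,M-2$. Up to factorials, the matrix of this system tends to the Hankel matrix of size $M-1$. So the $\beta_e$ are bounded and continuous in the cut points. Moreover $K^{(M-1)}(0)$ tends to a Schur complement in the Hankel matrix of size $M$, which is positive. Hence, uniformly in the cut points and for some $c>0$,
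\begin{equation}\label{eq:K}
K(w)=(c+o(1))\prod_{j=M}^{2M-2}(w-w_j)\qquad\text{on }[0,\eps].
\end{equation}
Write $\eps^{M-1}K=\sum_ic_i\gamma_i$. Then
\begin{equation}\label{eq:c}
c_i=(-1)^{i-1}\binom{M-1}{i-1}+O(\eps),\qquad \sum_{i\le j}c_i=(-1)^{j-1}\binom{M-2}{j-1}+O(\eps).
\end{equation}

\paragraph{Step 4: the lower bound in (b).}
Let $I_i=[w_{i-1},w_{2M-2+i}]$. Let $y_i,y_i'$ be its endpoints, ordered so that $c_i(y_i-y_i')\ge0$. Form $G$ by replacing the chosen atom with $M$ positively skewed atoms of location $\theta$. The $i$th has weight $p|c_i|/\|c\|_1$, scale parameter $v+i\eps$, and $u$-parameter $u+y_i$. Form $G'$ in the same way from the $y_i'$. By \eqref{eq:key} and the substitution used in \eqref{eq:g}, identity \eqref{eq:F} holds with
\[
F=\frac{p}{\|c\|_1}\sum_ic_i\gamma_i1_{I_i}.
\]
For $1\le j<M$, the terms present on $J_{j-1}$ are those with $i\le j$, and the terms present on $J_{2M-2+j}$ are those with $i>j$. All terms are present on $J_{M-1},\dots,J_{2M-2}$. By \eqref{eq:K} and \eqref{eq:c}, $F$ has the sign $(-1)^j$ on every $J_j$, and $|F|\lesssim\eps^{2M-2}$ on $J_{M-1}$. Lemmas \ref{lem:bal} and \ref{lem:hel}(i) apply with $N=3M-3$ and $\omega\lesssim\eps^{2M-1}$. They give $h(p_G,p_{G'})\lesssim\eps^{5M-4}$.

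Finally $I_1\cup I_M=[0,\eps]$, so one of these two intervals has length at least $\eps/2$. The corresponding atom of $G$ has weight bounded below, and its distance to every atom of $G'$ is at least a constant times $\eps$. Hence $W_1(G,G')\gtrsim\eps$. \qed

\appendix
\begin{center}\textbf{APPENDIX}\end{center}
\section{Proofs of the auxiliary lemmas}

Let $\mathcal Q$ be the ring of finite sums $\sum_jQ_j(t)e^{a_jt+b_jt^2/2}$, with real polynomials $Q_j$ and distinct \emph{frequencies} $(a_j,b_j)\in\R^2$.

\paragraph{PROOF OF LEMMA \ref{lem:sep}.}
\emph{Independence.} The operator $\partial_t-\theta-vt$ acts on the polynomial coefficient of the frequency $(a,b)$ by
\[
Q\mapsto Q'+\{(a-\theta)+(b-v)t\}Q .
\]
This map is differentiation if $(a,b)=(\theta,v)$, and is injective otherwise. So products of such operators can remove all frequencies but one, and representations in $\mathcal Q$ are unique.

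Since $\partial_tE(\lambda t)\in\mathcal Q$, the operators act in the same way, modulo $\mathcal Q$, on the terms $Qe^{at+bt^2/2}E(\lambda t)$. From a nontrivial relation involving such terms we can therefore isolate one frequency and reduce its coefficients to constants. This gives $\sum_\lambda c_\lambda E(\lambda t)\in\mathcal Q$ with some $c_\lambda\ne0$. Differentiate, and compare the terms of frequency $(0,-\lambda^2)$. We obtain a polynomial $Q$ for which $Q'-\lambda^2tQ$ is a nonzero constant, which is impossible.

\emph{The bound.} Fix a basis function, and let $\psi_i(\eta_i)$ be its coefficient in $L_{\eta_i}$. Let $\mathcal A$ be the ring of convergent power series in $(\eta_1,\dots,\eta_K)$ at $(\eta_1^*,\dots,\eta_K^*)$. It is a Noetherian local ring, with maximal ideal $\mathfrak m$. Each $H(x|\cdot)$ is analytic. Let $\mathcal N\subset\mathcal A^K$ be the submodule generated by the vectors $(H(x|\eta_i))_{i\le K}$ for $x\in\R$.

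Fix $e$. For each $i$ let $\mathcal D_i$ be a linear combination of derivatives at $\eta_i^*$ of order less than $e$. Suppose that $\sum_i\mathcal D_iH(x|\cdot)=0$ for all $x$. Then $\sum_i\mathcal D_iL_{\cdot}(t)=0$ for all $t$. In \eqref{eq:key}, the coefficients of high powers of $t$ vanish to high order at $\eta^*$. So this is a finite relation among basis functions, and independence gives $\sum_i\mathcal D_i\psi_i=0$.

By finite-dimensional duality, the vector $\psi=(\psi_i(\eta_i))_i$ lies in $\mathcal N+\mathfrak m^e\mathcal A^K$. Krull's intersection theorem states that $\bigcap_e(\mathcal N+\mathfrak m^e\mathcal A^K)=\mathcal N$. Hence there are finitely many $x_l\in\R$ and $\zeta_l\in\mathcal A$ such that $\psi_i(\eta_i)=\sum_l\zeta_lH(x_l|\eta_i)$ for all $i$. Multiply by $c_i$ and sum. \qed

\medskip
Define the \emph{size} of an element of $\mathcal Q$ as $\sum_j(\lceil\deg Q_j/2\rceil+1)$, summed over its nonzero terms. The next lemma extends \cite[Proposition 7]{KMV} to polynomial coefficients, by the same method.

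\begin{lemma}\label{lem:zeros}
A nonzero $T\in\mathcal Q$ of size at most $\kappa$ has $[t^e]T\ne0$ for some $e\le2\kappa-2$.
\end{lemma}

\begin{proof}
After multiplication by $e^{ct^2/2}$ with $c$ large, $T$ is the moment generating function of a nonzero function
\[
U(x)=\sum_{j=1}^JQ_j(-\partial_x)\phi_{s_j}(x-a_j),\qquad s_j>0 .
\]
It suffices to show that $U$ has at most $2\kappa-2$ sign changes, since then some polynomial of at most that degree is not orthogonal to $U$. We use two standard facts. Gaussian convolution does not increase the number of sign changes \cite{Karlin}, and an upper bound on this number is preserved by pointwise limits.

We induct on $J$. The case $J=1$ is clear. Otherwise we may assume, by a limit, that $s_J$ is strictly the smallest variance. Then
\[
U=\phi_{s_J}*\big(U_1+Q_J(-\partial_x)\delta_{a_J}\big),
\]
where $U_1$ has the same form with $J-1$ terms. Being analytic, $U_1$ has constant sign immediately to the right of $a_J$. Replace $Q_J(-\partial_x)\delta_{a_J}$ by its finite difference approximation on $\deg Q_J+1$ equally spaced points there. For small spacing the coefficients alternate in sign. So at most $\lceil\deg Q_J/2\rceil+1$ of these point masses have the sign opposite to $U_1$, and each of them adds at most two sign changes. Convolve, and let the points tend to $a_J$.
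\end{proof}

\paragraph{PROOF OF LEMMA \ref{lem:scale}.}
We regard a term $ce^{at+bt^2/2}$ as located at the point $(a,b)$, and a term in (ii) as located on the segment $\{a_j\}\times I_j$. Merge coinciding points, and discard zero terms and segments of length zero. Let $\kappa$ be the number of points, or twice the number of segments. Put
\[
\Gamma=\sum_{j\ge1}c_j(a_j^2+|b_j|)^{\kappa-1}\ \text{ in (i)},\qquad \Gamma=\max_j|I_j|^{\kappa-1}\ \text{ in (ii)}.
\]

We prove the following claim for nonempty sums of segment terms, and for nonempty sums of point terms with coefficients of arbitrary signs. Along a subsequence there are $\beta>0$ such that $T/\beta$ converges coefficientwise to a nonzero $T^*\in\mathcal Q$ of size at most $\kappa$, whose frequencies are limits of points of the configuration. Moreover $\beta\gtrsim\Gamma$ in the situations (i) and (ii). Lemma \ref{lem:zeros} then gives $\max_{e\le2\kappa-2}|[t^e]T|\gtrsim\beta\gtrsim\Gamma$, which proves the lemma. We induct on the number of terms.

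\emph{Case 1: there is a single point, or some segment has positive limiting length.} For a single point take $\beta=|c|$. For segments take $\beta=1$. If $a_j\to a_j^*$ and $I_j\to[w_j^-,w_j^+]$, then
\[
T^*=\sum_j2c_je^{a_j^*t}\big(e^{w_j^+t^2/2}-e^{w_j^-t^2/2}\big).
\]
Among the segments of positive limiting length with a given $a_j^*$, take those with the largest $w_j^+$. Their $c_j$ have a nonzero sum, so $T^*\ne0$.

\emph{Case 2: every term shrinks to a point, and there are at least two limit points.} Group the terms by their limit points, apply the induction hypothesis to each group, and let $\beta$ be the largest of the resulting normalizations. The limits of different groups have different frequencies, so they cannot cancel. Their sizes add up to at most $\kappa$. The bound $\beta\gtrsim\Gamma$ is inherited from the groups, since their exponents are smaller and the configuration is bounded. In (i), a group that does not contain the term $c_0$ has positive coefficients. Its constant coefficient then shows that its normalization is at least of the order of its total mass, which suffices.

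\emph{Case 3: all terms shrink to one point $(a^*,b^*)$, and Case 1 does not apply.} Translate a point $(a,b)$ of the configuration to the origin. In (i) we use the location of $c_0$; if that term is absent, the bound $\beta\gtrsim\Gamma$ follows from positivity as in Case 2. Divide the two coordinates by $\rho$ and $\rho^2$, where $\rho\to0$ is chosen so that the largest value of $a^2+|b|$ on the new configuration is $1$. Then
\[
T(t)=e^{at+bt^2/2}\,\widetilde T(\rho t),
\]
where $\widetilde T$ is a sum of the same kind and falls under Case 1 or Case 2. Let $\widetilde\beta$ be its normalization, and put $\beta=\max_{e\le2\kappa-2}\rho^e|[t^e]\widetilde T|$. By Lemma \ref{lem:zeros}, $\beta\gtrsim\rho^{2\kappa-2}\widetilde\beta$. The coefficients of $\widetilde T(\rho t)$ of degree $e>2\kappa-2$ are $O(\rho^e\widetilde\beta)=o(\beta)$. So along a subsequence $T/\beta\to Q(t)e^{a^*t+b^*t^2/2}$, with $Q\ne0$ and $\deg Q\le2\kappa-2$. This limit has size at most $\kappa$. Finally $\Gamma=\rho^{2\kappa-2}\widetilde\Gamma\lesssim\rho^{2\kappa-2}\widetilde\beta\lesssim\beta$. \qed

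\paragraph{PROOF OF LEMMA \ref{lem:bal}.}
The case $N=0$ is trivial. The function $\omega_j(\tau)=\int_{J_j}|F_\tau|$ is continuous, and vanishes exactly when $\tau_j=0$. Fix $\xi>0$. Let $Y_0,\dots,Y_N$ be independent, where $Y_j-j\xi$ has the density $|F_\tau|/\omega_j$ on $J_j$, or equals the single point of $J_j$ if $\tau_j=0$. These laws are weakly continuous in $\tau$, and $Y_{j+1}-Y_j\ge\xi$. So the expected Vandermonde determinant $\Delta_j(\tau)$ of $(Y_i)_{i\ne j}$ is positive and continuous.

Let $C_j$ be the closed set of $\tau$ at which $\omega_j/\Delta_j$ is largest among the $N+1$ ratios. Each face of the simplex is covered by the $C_j$ belonging to its vertices. By the Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM}, closed sets with this property have a common point. At that point $\omega_j=c\,\Delta_j$ for all $j$, with $c>0$. Expanding a determinant along its last column gives
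\[
\sum_j(-1)^{N-j}\omega_j\,\Ex Y_j^e=c\,\Ex\det\big(1,Y_j,\dots,Y_j^{N-1},Y_j^e\big)_{j=0}^N .
\]
This vanishes for $e<N$. For $e=N$ it is positive and at most $c\,(\eps+N\xi)^N\Delta_j=(\eps+N\xi)^N\omega_j$, for each $j$. Let $\xi\to0$ and take a limit point $\tau$. Then $F_\tau$ is orthogonal to the polynomials of degree less than $N$, and $|\int w^NF_\tau|\le\eps^N\omega$.

Let $P$ be the monic polynomial whose zeros are the $N$ inner endpoints. Then $PF_\tau$ has constant sign, so $\int|PF_\tau|=|\int w^NF_\tau|$. On $J$, the function $\psi$ differs from its Hermite interpolant at these zeros by at most $|P|\sup_J|\psi^{(N)}|$. The interpolant has degree less than $N$, and the lemma follows. \qed

\paragraph{PROOF OF LEMMA \ref{lem:hel}.}
We use $h^2(p,p')\le\int(p-p')^2/p'$.

(i) Inverting \eqref{eq:F} gives
\[
p_G(x)-p_{G'}(x)=\frac1{\sqrt{2\pi}}\int\partial_x\phi_{u+w}(x-\theta)\,F(w)\,dw .
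\]
By Lemma \ref{lem:bal}, this is $O(\eps^N\omega\,e^{-(x-\theta)^2/(3u)})$ for small $\eps$. The measure $G'$ has mass bounded below near a member of the class. Restricting the stochastic representation of the kernel to $|Z'|\le1$ therefore gives $p_{G'}(x)\gtrsim e^{-3(x-\theta)^2/(5u)}$. Since $2/3>3/5$, the integral is $O(\eps^{2N}\omega^2)$.

(ii) The derivatives of $p_{G_\tau}$ at $\tau=0$ of orders $1,\dots,r-1$ have Gaussian tails and vanishing moments, so they vanish. The derivatives of $\log f(x|\eta)$ in $\eta$ grow polynomially in $x$, and the first derivatives are $O(1+x^2)$, locally uniformly in $\eta$. So for any $\xi>0$, each derivative of $f(x|\eta)$ in $\eta$ is $O(e^{\xi x^2}f(x|\eta_i))$ when $\eta$ is close enough to $\eta_i$. Taylor's formula gives $|p_{G_\tau}-p_{G_0}|\lesssim|\tau|^re^{\xi x^2}p_{G_0}$. For small $\xi$ the integral is $O(\tau^{2r})$. \qed

\end{document}
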